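# Solving Semidefinite Programs via Convex Programming over an Orthant: Finite Transformations and Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang converted semidefinite programs (SDPs) whose slack matrix has a free diagonal into smooth problems over an open orthant. Their objective is given by a finite formula, but it is generally nonconvex and its infimum need not be attained. We obtain a convex reformulation that is still given by a finite formula. Every strictly feasible linear SDP with $N$ variables, an $n\times n$ matrix inequality and a finite optimal value is equivalent, for any sufficiently large penalty parameter, to minimizing a convex function over $\Re^N\times\Re_+$. This function is analytic in the interior of the orthant, and its minimizers correspond exactly to the solutions of the SDP. Its nonlinear term is evaluated from the slack matrix with $O(n^3)$ exact arithmetic operations and square roots.

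For the free-diagonal class no penalty parameter is needed. We give a change of variables that preserves local minimizers for all continuous data and that, when the constraint is linear, makes every linear objective that is bounded below convex. We also prove that no rational change of variables over an orthant of any dimension has this convexity property, already for a weighted MAXCUT relaxation on six vertices.

**Keywords:** transformation, semidefinite program, convex programming, exact penalty, hyperbolic polynomial.

**AMS subject classification:** 90C22, 90C25, 90C30.

## 1 Introduction

The subject of this paper is the replacement of a semidefinite program (SDP) by an ordinary smooth optimization problem. Interior-point methods form and solve a linear system at each iteration, which limits the size of the problems they can treat. A reformulation without the matrix inequality makes gradient methods available. Ideally it should be exact, smooth and convex, and its objective should be computable by a finite formula.

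Burer, Monteiro and Zhang [5, 6] achieved all of these except convexity, for SDPs in which each diagonal entry of the slack matrix contains a free variable. They used the Cholesky recursion to map an open orthant bijectively onto the interior of the feasible set. Their main theorem [5, Theorem 3.7] states that the infimum over this orthant equals the optimal value of the SDP. Their objective is undefined on the boundary of the orthant. For a general linear SDP, their approach retains either nonlinear constraints or a nondifferentiable term [5, Section 6].

The other approaches known to us also give up one of the desired properties. Low-rank and squared-variable formulations [3, 4, 8] are polynomial but nonconvex. Benson and Vanderbei [2] use the pivots of the $LDL^T$ factorization as concave constraints, but these are defined and concave only on the semidefinite cone itself. The formulation of Helmberg and Rendl [13] is convex, but it is nonsmooth and involves an extreme eigenvalue. The smoothing of Nesterov [20], extended by Renegar [23], is convex and analytic, but it involves the exponentials of the eigenvalues. These last two objectives must be approximated, with an amount of work that depends on the accuracy. Already for $3\times3$ matrices, the smallest eigenvalue cannot be expressed by arithmetic operations and square roots.

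We show that all the properties can be had together. Our main tool is a convex function $h(S,\tau)$, defined for every symmetric $n\times n$ matrix $S$ and every $\tau\ge0$. It is analytic for $\tau>0$, and it vanishes exactly when $S\succeq0$ and $\tau=0$. It is computed with $O(n^3)$ arithmetic operations and square roots, whatever the values of $S$ and $\tau$. With it we strengthen [5, Theorem 3.7] in three ways.

- For the class treated in [5], the transformation extends continuously to the closed orthant, where the minimum is attained whenever the SDP has a solution. For linear SDPs with finite value, the transformed objective is convex (Theorem 3.7).
- A convex reformulation exists for every strictly feasible convex SDP with finite value, with no assumption on the diagonal (Theorem 3.8).
- For the class treated in [5], the cost at almost every point depends on the nonzeros of the slack matrix and not on the fill-in of its Cholesky factor (Proposition 5.3).

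The price is one additional variable, so that the transformation is not injective, and the use of square roots. The transformation of [5] is rational when the constraint is linear. We prove that in general no rational transformation can make all the linear objectives convex (Theorem 6.1).

The sections are arranged as follows. Section 2 describes the problems. Section 3 constructs $h$ and proves the reformulation theorems. Section 4 treats derivatives, and Section 5 counts operations. Section 6 rules out rational transformations, and Section 7 contains closing remarks.

### 1.1 Preliminary notation

Throughout, $n\ge2$, and $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\succeq$. Monotonicity and concavity involving matrices refer to this order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The nonnegative and positive reals are $\Re_+$ and $\Re_{++}$, and $\mathbf 1$ is the vector of ones. We put $a^+=\max(a,0)$ and
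$$\nu(S)\equiv(-\lambda_{\min}(S))^+ .$$
A function on a convex cone is *sublinear* if it is convex and positively homogeneous. Such a function is subadditive. The second derivative of $\psi$ at $X$ in the direction $Y$ is written $\psi''(X)[Y]$.

## 2 The Problem Classes and Examples

Given continuous maps $g:\Re^N\to\Re$ and $G:\Re^N\to\mathcal S^n$, consider
$$(NLSDP)\qquad g^*\equiv\inf\{g(x):x\in\mathcal F\},\qquad \mathcal F\equiv\{x:G(x)\succeq0\}.$$
We work under either of two assumptions.

**(A)** There is $e\in\Re^N$ such that $G(x+te)=G(x)+tI$ for all $x$ and $t$.

**(B)** The function $g$ is convex, $G$ is concave, $g^*$ is finite, and there is a point $x^0$ with $G(x^0)\succeq I$.

Assumption (A) involves no convexity.

**Example 2.1** *The Class of Burer, Monteiro and Zhang*

In [5], $x=(Z,y)$ and $G(x)=Z+H(y)$, where $Z$ ranges over the symmetric matrices supported on a fixed pattern that contains the diagonal. For continuous $g$ and $H$, assumption (A) holds with $e=(I,0)$. The dual of the MAXCUT relaxation is the case $G(z)=\mathrm{Diag}(z)-C$ with $g$ linear.

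**Example 2.2** *Strictly Feasible Linear SDPs*

Let $g(x)=b^Tx$ and $G(x)=\sum_i x_iA_i-C$. Suppose that $g^*$ is finite and $G(x^0)\succ0$ for some $x^0$. Then (B) holds after $G$ is multiplied by a positive constant. The set $\mathcal F$ may be bounded, which never happens in Example 2.1.

## 3 Reduction to Convex Programming

We first build the function $h$ and then use it to reformulate (NLSDP).

### 3.1 Further notation

For $0\le k\le n$, define
$$q_k(S)\equiv\frac{d^{\,n-k}}{dt^{\,n-k}}\det(S+tI)\Big|_{t=0},$$
and put $q_{-1}=q_{-2}=0$. Thus $q_k$ is $(n-k)!$ times the $k$-th elementary symmetric function of the eigenvalues, and $\frac{d}{dt}q_k(S+tI)=q_{k-1}(S+tI)$.

For $k\geq1$, the polynomial $t\mapsto q_k(S+tI)$ has degree $k$ and a positive leading coefficient. By Rolle's theorem its roots are real. Let $r_k(S)$ be the largest one. Then
$$-\mathrm{tr}(S)/n=r_1(S)\le r_2(S)\le\dots\le r_n(S)=-\lambda_{\min}(S),\qquad r_k(S+tI)=r_k(S)-t .$$

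We use the following theorem of Gårding [10]. *Let $Q$ be a nonconstant homogeneous polynomial with $Q(e)>0$, and suppose that $t\mapsto Q(x+te)$ has only real roots for every $x$. Then its largest root is a sublinear function of $x$.*

In particular, $r_k$ is sublinear, and $\Lambda_k\equiv\{S:r_k(S)<0\}$ is an open convex cone with closure $\bar\Lambda_k=\{S:r_k(S)\le0\}$. These are the derivative cones studied by Renegar [22]. The polynomials $q_0,\dots,q_k$ are positive on $\Lambda_k$.

We also use a shifted form of the Chen–Harker–Kanzow–Smale smoothing of $a^+$,
$$\omega(a,\tau)\equiv\tau+\tfrac12\big(a+\sqrt{a^2+4\tau^2}\big),\qquad \tau\ge0 .$$
It is sublinear, and $\omega-\tau$ is nondecreasing in both arguments. Moreover,
$$a^++\tau\le\omega\le a^++2\tau,\qquad\text{and for }\tau>0,\quad 0\le\partial_a\omega\le1,\quad 0\le\partial_a^2\omega\le\frac1{4\tau}.\tag{1}$$

### 3.2 The main ideas

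We want a shift $t$, convex as a function of $S$, that makes $S+tI$ positive semidefinite and that is zero when no shift is needed. Two ideas produce it.

1. *Enter the cones $\Lambda_1\supset\dots\supset\Lambda_n$ one at a time.* The first cone is a half-space. For a matrix in $\Lambda_{k-1}$ outside $\Lambda_k$, the larger root of a certain quadratic estimates the shift needed to reach $\Lambda_k$ within a factor of two. This root is a convex function of the matrix.

2. *Make each update monotone in the previous shift.* The next lemma then carries convexity through the recursion. Monotonicity forces an overshoot by a factor of up to $4^n$, which $8n$ monotone Newton-type steps remove.

**Lemma 3.1** *Let $r:\mathcal S^n\to\Re$ be convex. Let $A(S,t)$ be convex on $\{(S,t):t\ge r(S)\}$ and nondecreasing in $t$. If $u(S,\tau)$ is convex and $u(S,\tau)\ge r(S)$, then $A(S,u(S,\tau))$ is convex.*

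**Proof.** Let $(\bar S,\bar\tau)$ be a convex combination of two points, and let $\bar u$ be the same combination of the values of $u$. Then $r(\bar S)\le u(\bar S,\bar\tau)\le\bar u$, so $A(\bar S,u(\bar S,\bar\tau))\le A(\bar S,\bar u)$. Now apply the convexity of $A$. ∎

### 3.3 A convex function that detects semidefiniteness

For $2\le k\le n$ and $S\in\bar\Lambda_{k-1}$, define
$$\phi_k(S)\equiv\frac{-q_k}{q_{k-1}+\sqrt{q_{k-1}^2-q_kq_{k-2}}},\tag{2}$$
with $\phi_k(S)=0$ when $q_k(S)=0$. For example, if $n=k=2$, then $2\phi_2(S)=\|S\|_F-\mathrm{tr}(S)$, the Fischer–Burmeister function of the eigenvalues.

**Lemma 3.2** *The function $\phi_k$ is continuous, sublinear and nonincreasing on $\bar\Lambda_{k-1}$, and it is analytic on $\Lambda_{k-1}$. It satisfies*
$$r_k\le2\phi_k\le2r_k^+,\tag{3}$$
*and $t\mapsto 2t+\phi_k(S+tI)$ is nondecreasing for $t\ge r_{k-1}(S)$.*

**Proof.** Write $q_k(S+tI)=\frac{n!}{k!}\prod_{i=1}^k(t+\xi_i)$ with $-r_k(S)=\xi_1\le\dots\le\xi_k$. When $q_k(S)\ne0$, put $\sigma_j=\sum_i\xi_i^{-j}$. Logarithmic differentiation gives
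$$q_{k-1}=q_k\sigma_1,\qquad q_{k-1}^2-q_kq_{k-2}=q_k^2\sigma_2.\tag{4}$$
Since $q_{k-1}\ge0$ on $\bar\Lambda_{k-1}$, formula (2) is well defined and reads
$$\phi_k=\frac{-\,\mathrm{sign}(q_k)}{|\sigma_1|+\sqrt{\sigma_2}}.\tag{5}$$
Hence $|\phi_k|\le\min_i|\xi_i|$, which proves continuity at the zeros of $q_k$. Positive homogeneity is clear. On $\Lambda_{k-1}$, both $q_{k-1}$ and the radicand in (2) are positive, so $\phi_k$ is analytic there.

*The inequalities.* By continuity we may assume that $S\in\Lambda_{k-1}$ and $q_k(S)\ne0$. Rolle's theorem gives $\xi_2\ge-r_{k-1}(S)>0$. So $q_k$, $\sigma_1$ and $\xi_1$ have the same sign.

If $\xi_1>0$, the denominator in (5) is at least $2/\xi_1$, and therefore $-\xi_1\le2\phi_k<0$. If $\xi_1<0$, put $\beta=\sum_{i\ge2}1/\xi_i$. Then
$$|\sigma_1|=1/|\xi_1|-\beta,\qquad 1/|\xi_1|\le\sqrt{\sigma_2}\le1/|\xi_1|+\beta .$$
The denominator thus lies between $1/|\xi_1|$ and $2/|\xi_1|$. This proves (3).

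Along $S+tI$ we have $\sigma_j'=-j\sigma_{j+1}$. Since $|\sigma_3|\le\sigma_2^{3/2}$,
$$\Big|\frac{d}{dt}\phi_k(S+tI)\Big|\le\frac{\sigma_2+|\sigma_3|/\sqrt{\sigma_2}}{(|\sigma_1|+\sqrt{\sigma_2})^2}\le2 .$$
This proves the last assertion of the lemma.

*Convexity.* Consider the homogeneous polynomial
$$Q(S,s)\equiv q_k(S)+2s\,q_{k-1}(S)+s^2q_{k-2}(S).$$
We have $Q(S+tI,s)=(1+s\frac d{dt})^2q_k(S+tI)$. The operator $1+s\frac d{dt}$, used by Nuij [21], maps a polynomial $p$ with only real roots to another such polynomial. For $s\ne0$ this follows from Rolle's theorem applied to $e^{t/s}p(t)$. By Gårding's theorem in the direction $(I,0)$, the largest root $R(S,s)$ of $t\mapsto Q(S+tI,s)$ is convex in $(S,s)$.

Fix $S\in\Lambda_{k-1}$. The quadratic $Q(S,\cdot)$ has a positive leading coefficient, and its larger root is $\phi_k(S)$. In particular, $R(S,\phi_k(S))\ge0$. For $0\le j\le k$, the $j$-th derivative of $Q(S+tI,s)$ at $t=0$ is
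$$q_{k-j}+2s\,q_{k-j-1}+s^2q_{k-j-2}.$$
All of these are positive for large $s$, and then $R(S,s)<0$.

The open interval $\{s:R(S,s)<0\}$ is therefore $(s_0,\infty)$ for some $s_0\ge\phi_k(S)$. By continuity $R(S,s_0)=0$, so $Q(S,s_0)=0$ and $s_0=\phi_k(S)$. Thus the strict epigraph of $\phi_k$ over $\Lambda_{k-1}$ is the convex set
$$\{(S,s):S\in\Lambda_{k-1},\ R(S,s)<0\}.$$
Convexity extends to the closure by continuity.

Finally, for $P\succeq0$, subadditivity and (3) give $\phi_k(S+P)\le\phi_k(S)+\phi_k(P)\le\phi_k(S)$. ∎

Let $d$ be the least power of two with $d\ge\log_2n$. Then $n^{1/d}\le2$ and $d\le2\log_2n$, and a $d$-th root is an iterated square root. Define
$$\mu(X)\equiv\big(\mathrm{tr}\,X^{-d}\big)^{-1/d}\quad\text{for }X\succ0,$$
and put $\mu(X)=0$ for singular $X\succeq0$.

**Lemma 3.3** *The function $-\mu$ is continuous and sublinear on the positive semidefinite cone, and $\frac12\lambda_{\min}\le\mu\le\lambda_{\min}$. At each $X\succ0$, the function $\mu$ is analytic and*
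$$\frac12\le\frac d{dt}\mu(X+tI)\Big|_{t=0}\le1,\qquad -\mu''(X)[Y]\le\frac{(d+1)\|Y\|^2}{\lambda_{\min}(X)}.\tag{6}$$

**Proof.** The bounds on $\mu$ follow from $n^{1/d}\le2$, and they give continuity. Put $\sigma(X)=\mathrm{tr}\,X^{-d}$. In an eigenbasis of $X$,
$$\sigma''(X)[Y]=d\sum_{a=1}^{d+1}\sum_{i,j}\lambda_i^{-a}\lambda_j^{-(d+2-a)}Y_{ij}^2\ge0 .$$
Thus $\{X\succ0:\mu(X)\ge1\}$ is convex. Since $\mu$ is positive and homogeneous, it is concave.

The weighted arithmetic-geometric mean inequality and the bound $\sum_jY_{ij}^2\le\|Y\|^2$ give
$$\sigma''(X)[Y]\le d(d+1)\|Y\|^2\,\mathrm{tr}\,X^{-d-2}\le d(d+1)\|Y\|^2\sigma/\lambda_{\min}^2 .$$
As $-\mu''\le\mu\sigma''/(d\sigma)$, the second part of (6) follows.

The derivative in the direction $I$ equals $\mathrm{tr}\,X^{-d-1}/(\mathrm{tr}\,X^{-d})^{1+1/d}$, which is at most $1$. By superadditivity it is at least $\mu(I)\ge\frac12$. ∎

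**Definition 3.4** *For $S\in\mathcal S^n$ and $\tau\ge0$, set*
$$\begin{aligned}
u_1&=\omega(-\mathrm{tr}(S)/n,\ \tau),\\
u_k&=\omega\big(4u_{k-1}+2\phi_k(S+u_{k-1}I),\ \tau\big),&&k=2,\dots,n,\\
v_0&=u_n,\qquad v_{j+1}=v_j-\mu(S+v_jI)+\tau,&&j=0,\dots,8n-1,\\
h(S,\tau)&=\omega(v_{8n},\tau).
\end{aligned}$$

The recursion for $v_j$ is related to the root-finding iteration of Louis and Vempala [18], which also uses inverse power sums of logarithmic order. Its fixed-point equation is the normalization condition for the regularizer of Allen-Zhu, Liao and Orecchia [1]. It is the starting value $u_n$ that allows a fixed number of steps to give an exact result.

**Theorem 3.5** *The function $h$ is well defined, continuous and sublinear on $\mathcal S^n\times\Re_+$, and it is analytic for $\tau>0$. It is nonincreasing in $S$, and $h-\tau$ is nondecreasing in $\tau$. Moreover,*
$$\nu(S)+\tau\ \le\ h(S,\tau)\ \le\ (1+2^{-6n})\,\nu(S)+5\tau.\tag{7}$$

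**Proof.** Write $\nu=\nu(S)$ and $r_k=r_k(S)$. We first show by induction that
$$r_k^++\tau\le u_k\le4^{k-1}(\nu+3\tau)-\tau.\tag{8}$$
For $k=1$ this follows from (1). Suppose it holds for $k-1$, and let $t=u_{k-1}$. Then $t\ge0$ and $r_{k-1}(S+tI)\le-\tau$, so $u_k$ is defined. By (3),
$$r_k\le4t+(r_k-t)\le4t+2\phi_k(S+tI)\le4t+2(r_k-t)^+\le4\max(t,\nu).$$
Both $t$ and $\nu$ are at most $4^{k-2}(\nu+3\tau)-\tau$, so (1) gives (8).

Next put $\gamma_j=v_j-r_n=\lambda_{\min}(S+v_jI)$. By (8), $\gamma_0\ge\tau$. Lemma 3.3 gives $\tau\le\gamma_{j+1}\le\gamma_j/2+\tau$. Hence every $v_j$ is defined, and $\gamma_j\le2^{-j}\gamma_0+2\tau$. It follows that
$$r_n+\tau\le v_j\le(1-2^{-j})r_n+2^{-j}u_n+2\tau\le\nu+2\tau+2^{-j}4^{n-1}(\nu+3\tau).\tag{9}$$
Taking $j=8n$ and using (1) proves (7).

By Lemmas 3.2 and 3.3, the functions $4t+2\phi_k(S+tI)$ and $t-\mu(S+tI)$ are continuous, sublinear in $(S,t)$ and nondecreasing in $t$. Their domains are $\{t\ge r_{k-1}(S)\}$ and $\{t\ge r_n(S)\}$, respectively. Lemma 3.1 and the properties of $\omega$ now show, by induction, that all $u_k$ and $v_j$ are continuous, sublinear and nondecreasing in $\tau$. The same then holds for $h-\tau$.

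For $\tau>0$, the lower bounds in (8) and (9) place all arguments in the open cones, so $h$ is analytic. Finally, for $P\succeq0$ we have $h(S+P,\tau)\le h(S,\tau)+h(P,0)=h(S,\tau)$. ∎

### 3.4 The convex programming formulations

**Definition 3.6 ($\Psi$ Transformation)** *Under assumption (A), define on $\Re^N\times\Re_+$*
$$\Psi(x,\tau)\equiv x+2h(G(x),\tau)\,e,\qquad f\equiv g\circ\Psi .$$

The map $\Psi$ does not depend on $g$. For $\tau>0$, the function $f$ is as smooth as $g$ and $G$ are.

**Theorem 3.7** *Suppose that (A) holds.*

*(a) The map $\Psi$ is continuous and open from $\Re^N\times\Re_+$ onto $\mathcal F$. It maps $\Re^N\times\Re_{++}$ onto $\{x:G(x)\succ0\}$.*

*(b) The infimum of $f$ over either orthant is $g^*$. A point of $\Re^N\times\Re_+$ is a local (global) minimizer of $f$ if and only if its image is a local (global) minimizer of (NLSDP). In particular, if (NLSDP) has a solution, then*
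$$\min\{g(x):x\in\mathcal F\}=\min\{f(x,\tau):(x,\tau)\in\Re^N\times\Re_+\}.$$

*(c) If $G$ is concave, and $g$ is convex and nondecreasing in the direction $e$, then $f$ is convex. The condition on $g$ holds for every linear function that is bounded below on $\mathcal F$.*

**Proof.** (a) Write $h=h(G(x),\tau)$. By (7),
$$G(\Psi(x,\tau))=G(x)+2hI\succeq hI\succeq\tau I,\tag{10}$$
and $\Psi(x,0)=x$ for $x\in\mathcal F$. So the range of $\Psi$ is $\mathcal F$.

If $G(z)\succ0$, take $t>0$ such that $x=z-te\in\mathcal F$. The function $2h(G(x),\cdot)$ increases continuously from $0$ to $\infty$, so it equals $t$ at some $\tau>0$. Then $\Psi(x,\tau)=z$. With (10), this proves the claim about the open orthant.

To prove openness, let $z=\Psi(x,\tau)=x+te$ with $t=2h$, and let $z_j\to z$ in $\mathcal F$. We construct preimages of $z_j$ that converge to $(x,\tau)$. First we find $t_j\to t$ such that $x_j=z_j-t_je$ satisfies
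$$2h(G(x_j),0)\le t_j.\tag{11}$$
If $t=0$, take $t_j=0$. If $t>0$, then $G(z)\succ0$ by (10). So there are $\theta_j\ge0$ with $\theta_j\to1$ and $G(z_j)\succeq\theta_jG(z)$. Take $t_j=\theta_jt$. Then $G(x_j)\succeq\theta_jG(x)$, and (11) follows from the monotonicity and homogeneity of $h$.

By (11) there is $\tau_j\ge0$ with $2h(G(x_j),\tau_j)=t_j$, so that $\Psi(x_j,\tau_j)=z_j$. Clearly $x_j\to x$. Since $h-\tau$ is nondecreasing in $\tau$,
$$|\tau_j-\tau|\le|t_j/2-h(G(x_j),\tau)|\to0 .$$

(b) The claims about infima and global minimizers follow from continuity and surjectivity. Continuity pulls local minimizers back, and openness pushes them forward. This role of openness is discussed by Levin, Kileel and Boumal [15].

(c) Since $h$ is convex and nonincreasing in $S$, the function $h(G(x),\tau)$ is convex. The function $g(x+te)$ is convex in $(x,t)$ and nondecreasing in $t$, so $f$ is convex. A linear function that is bounded below on $\mathcal F$ is nondecreasing along $e$, because $\mathcal F$ is nonempty and $\mathcal F+\Re_+e\subseteq\mathcal F$. ∎

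The second formulation requires no special structure in $G$.

**Theorem 3.8** *Suppose that (B) holds, and let $\rho>g(x^0)-g^*$. Then*
$$f_\rho(x,\tau)\equiv g(x)+\rho\,h(G(x),\tau)$$
*is continuous and convex on $\Re^N\times\Re_+$, and for $\tau>0$ it is as smooth as $g$ and $G$ are. Its infimum over either orthant is $g^*$. Its minimizers are exactly the points $(x^*,0)$ with $x^*$ optimal for (NLSDP).*

*Moreover, for each $(x,\tau)$, with $h=h(G(x),\tau)$, the point*
$$\hat x\equiv\frac{x+h\,x^0}{1+h}$$
*is feasible and satisfies $g(\hat x)\le f_\rho(x,\tau)$.*

**Proof.** Convexity follows as in Theorem 3.7(c). The rest is the usual radial argument from a Slater point. Concavity and (7) give
$$(1+h)G(\hat x)\succeq G(x)+hI\succeq0 .$$
Convexity gives $(1+h)g(\hat x)\le g(x)+h\,g(x^0)$. Since $g(\hat x)\ge g^*$,
$$g^*\le g(\hat x)\le g(x)+h\,(g(x^0)-g^*)=f_\rho(x,\tau)-(\rho-g(x^0)+g^*)\,h .$$
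Also, $f_\rho(x,0)=g(x)$ on $\mathcal F$. So the infimum is $g^*$, on the open orthant as well by continuity. A minimizer must have $h=0$, which by (7) means that $\tau=0$ and $x\in\mathcal F$. ∎

A Slater point and any lower bound on $g^*$ provide an admissible value of $\rho$.

## 4 The Derivative Formulas

The derivatives of $f$ and $f_\rho$ follow from those of $h$ by the chain rule. We state two results for $\tau>0$ and prove them in Section 4.3.

### 4.1 First-derivative formula

Let $p(t)=\det(S+tI)=\sum_{i=0}^nc_it^i$, where $c_n=1$. Definition 3.4 uses $S$ only through the quantities
$$\mathrm{tr}(S)=c_{n-1},\qquad q_k(S+tI)=p^{(n-k)}(t),\qquad \mathrm{tr}(S+tI)^{-d}=(-1)^{d-1}[z^{d-1}]\frac{p'(t+z)}{p(t+z)},\tag{12}$$
where $[z^{d-1}]$ extracts a Taylor coefficient. With these substitutions, the recursion defines a function $\eta(c,\tau)$ of $c=(c_0,\dots,c_{n-1})$ such that $h(S,\tau)=\eta(c,\tau)$. For $\tau>0$, all radicands are positive and all denominators are nonzero. Hence $\eta$ is analytic near $(c,\tau)$, even if $S$ has repeated eigenvalues.

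**Theorem 4.1** *For $\tau>0$ we have $\nabla_Sh(S,\tau)=\pi(S)$, where $\pi$ is the polynomial*
$$\pi(\xi)=\sum_{i=0}^{n-1}\frac{\partial\eta}{\partial c_i}\sum_{j=i+1}^nc_j(-\xi)^{j-1-i}.$$

### 4.2 Second-derivative bound

Although the shifts $u_k$ may be exponentially too large, the final function has a curvature bound of the same order as Nesterov's smoothing [20] with additive error $\tau$.

**Theorem 4.2** *For $\tau>0$ and $S,\Delta\in\mathcal S^n$,*
$$0\le\frac{d^2}{d\theta^2}h(S+\theta\Delta,\tau)\le\frac{72\log_2n}{\tau}\,\|\Delta\|^2 .$$

### 4.3 Proofs and technical results

**Proof of Theorem 4.1.** The gradient of $\det(S+tI)$ with respect to $S$ is the adjugate of $S+tI$. Since $p(-S)=0$ by the Cayley–Hamilton theorem, for all but finitely many $t$ this adjugate equals
$$(p(t)I-p(-S))(tI+S)^{-1}=\sum_{j=1}^nc_j\sum_{i=0}^{j-1}t^i(-S)^{j-1-i}.$$
The coefficient of $t^i$ is $\nabla_Sc_i$, and the chain rule completes the proof. ∎

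**Lemma 4.3** *Let $X$ and $Y$ be diagonal, with $r_{k-1}(X)\le-\tau<0$. Then $\phi_k''(X)[Y]\le8n^{5/2}\|Y\|^2/\tau$.*

**Proof.** Write $\phi=\phi_k$, and let $\partial_i$ denote differentiation with respect to $X_{ii}$. By Lemma 3.2,
$$\partial_i\phi\le0,\qquad\sum_i\partial_i\phi\ge-2.\tag{13}$$
Since $r_{k-1}$ is subadditive and at most $\|\cdot\|$, changing $X_{ii}$ by less than $\tau$ keeps $X$ in $\Lambda_{k-1}$. On this interval, $q_{k-1}$ and $q_{k-2}$ are positive affine functions of $X_{ii}$. Hence $|\partial_iq_j|\le q_j/\tau$ for $j=k-1$ and $j=k-2$.

Put $W=\sqrt{q_{k-1}^2-q_kq_{k-2}}=q_{k-1}+\phi q_{k-2}$. By (4) and the Cauchy–Schwarz inequality, $q_{k-1}\le\sqrt n\,W$; this is trivial if $q_k=0$. Consequently,
$$|\phi|q_{k-2}=|W-q_{k-1}|\le\sqrt n\,W .$$
Now differentiate the identity $q_k+2\phi q_{k-1}+\phi^2q_{k-2}=0$ twice. Each $q_j$ is affine in $X_{ii}$, so
$$W\,\partial_i^2\phi=-2\,\partial_i\phi\,(\partial_iq_{k-1}+\phi\,\partial_iq_{k-2})-q_{k-2}(\partial_i\phi)^2\le\frac{8\sqrt n\,W}\tau .$$
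The Hessian of $\phi$ on the diagonal matrices is positive semidefinite. Each of its $n^2$ entries therefore has absolute value at most $8\sqrt n/\tau$. ∎

**Proof of Theorem 4.2.** Assume that $\|\Delta\|=1$, and let primes on $u_k$, $v_j$ and $h$ denote derivatives along $S+\theta\Delta$. All their second derivatives are nonnegative by convexity. A sublinear function $w$ satisfies $w(S+\theta\Delta,\tau)-w(S,\tau)\le w(\theta\Delta,0)$. So (8) and (9) give
$$|u_k'|\le4^{k-1},\qquad|v_j'|\le1+2^{-j}4^{n-1}.\tag{14}$$

Suppose first that $S$ and $\Delta$ are diagonal. Put $X=S+u_{k-1}I$ and $a=4u_{k-1}+2\phi_k(X)$. Then $r_{k-1}(X)\le-\tau$ and $\|X'\|\le1+4^{k-2}\le4^{k-1}/2$. By (13) and Lemma 4.3,
$$|a'|\le3\cdot4^{k-1},\qquad a''\le4u_{k-1}''+4n^{5/2}16^{k-1}/\tau .$$
By (1), $\tau u_1''\le\frac14$ and $\tau u_k''\le4\tau u_{k-1}''+7n^316^{k-1}$. Induction yields $\tau u_k''\le n^316^k$.

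Davis's theorem [7] states that a function on $\mathcal S^n$ that is invariant under orthogonal conjugation is convex if its restriction to the diagonal matrices is convex. Apply it to $\frac12n^316^n\|S\|_F^2-\tau u_n(S,\tau)$. For arbitrary $S$ and $\Delta$, we obtain
$$\tau v_0''=\tau u_n''\le n^316^n\|\Delta\|_F^2\le n^416^n\le2^{8n}.$$

Since $S+v_jI\succeq\tau I$, (6) and (14) give
$$\tau v_{j+1}''\le\tfrac12\tau v_j''+(d+1)(1+|v_j'|)^2\le\tfrac12\tau v_j''+(d+1)\big(8+2\cdot4^{-j}16^{n-1}\big).$$
Summing over the $8n$ steps,
$$\tau v_{8n}''\le1+(d+1)\big(16+2^{3-8n}16^{n-1}\big)\le17d+18 .$$
Finally, $|v_{8n}'|\le2$, so (1) gives $\tau h''\le17d+19\le36d\le72\log_2n$. ∎

## 5 Complexity of the Function and Derivative Evaluations

Here a flop is an exact arithmetic operation, comparison or square root. We count the cost of $h$, to which the cost of $g$, $G$ and their derivatives must be added. Statements about values hold for $\tau\ge0$, and those about gradients hold for $\tau>0$.

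**Lemma 5.1** *Given $c$, the quantities $h$ and $\partial h/\partial\tau$ and the coefficients of $\pi$ can be computed in $O(n^2\log n)$ flops and $O(n\log n)$ space.*

**Proof.** The recursion has $9n+1$ steps. By (12), each step needs at most three derivatives of $p$ at one point, or the first $d+1$ Taylor coefficients of $p$ followed by a division of truncated series. Each step thus costs $O(nd)$ flops.

Reverse-mode differentiation [12] gives $\nabla\eta$ for a constant multiple of this work. It suffices to store the scalars $u_k$ and $v_j$ and to recompute one step at a time. The coefficients of $\pi$ then cost $O(n^2)$ flops. ∎

### 5.1 The dense case

**Proposition 5.2** *For every $S$, the value and gradient of $h$ can be computed in $O(n^3)$ flops and $O(n^2)$ space.*

**Proof.** Householder reduction [11] gives $S=UTU^T$, with $U$ orthogonal and $T$ tridiagonal, in $O(n^3)$ flops. The three-term recurrence for the leading minors of $T+tI$ gives $c$ in $O(n^2)$ flops. After applying Lemma 5.1, evaluate $\pi(T)$ by Horner's rule, at $O(n^2)$ flops per step, and form $U\pi(T)U^T$. ∎

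### 5.2 The sparse case

Fix a symmetric pattern that contains the diagonal and the supports of all the matrices $G(x)$, and let $\mathrm{nz}$ be its size. The chain rule uses only the entries of $\nabla_Sh$ in this pattern.

**Proposition 5.3** *Let $S$ be supported on the pattern, and suppose that $\mathbf 1,S\mathbf 1,\dots,S^{n-1}\mathbf 1$ are linearly independent. Then $h$, $\partial h/\partial\tau$ and the entries of $\nabla_Sh$ in the pattern can be computed in*
$$O(n\cdot\mathrm{nz}+n^2\log n)\ \text{ flops}\qquad\text{and}\qquad O(\mathrm{nz}+n\log n)\ \text{ space}.$$
*In Example 2.1, the independence condition holds for $S=G(x)$ at almost every $x$.*

**Proof.** Under this condition, the Lanczos process [11] started at $w_1=\mathbf 1/\sqrt n$ produces an orthonormal basis $w_1,\dots,w_n$. It satisfies
$$Sw_j=\beta_{j-1}w_{j-1}+\alpha_jw_j+\beta_jw_{j+1},$$
where $\beta_0=\beta_n=0$ and the other $\beta_j$ are positive. This takes $O(n\cdot\mathrm{nz})$ flops and gives a tridiagonal matrix similar to $S$. We obtain $c$, $h$ and $\pi$ as before.

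Compute $y_1=\pi(S)w_1$ by Horner's rule, again in $O(n\cdot\mathrm{nz})$ flops. Since $\pi(S)$ commutes with $S$, the vectors $y_j=\pi(S)w_j$ satisfy the same recurrence as the $w_j$. Generate both sequences together, retaining only the last two vectors of each. The required entries of $\pi(S)=\sum_jy_jw_j^T$ are accumulated at a cost of $O(\mathrm{nz})$ flops for each $j$.

In Example 2.1, fix $y$ and the off-diagonal part of $Z$. Then $\det[\mathbf 1,S\mathbf 1,\dots,S^{n-1}\mathbf 1]$ is a polynomial in the diagonal of $Z$. Its part of highest degree is the Vandermonde determinant, so it vanishes only on a null set. ∎

The corresponding bound in [5] is $O(n\cdot\mathrm{nz}(L))$, where $L$ is the Cholesky factor. There are patterns with $\mathrm{nz}=O(n)$ for which every ordering produces $\Omega(n^2)$ fill-in [17]. For these, the Cholesky recursion takes order $n^3$ flops, while Proposition 5.3 gives $O(n^2\log n)$. When there is little fill-in, as for banded matrices, the Cholesky recursion is cheaper.

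### 5.3 Complexity for the linear SDP

**Corollary 5.4** *In Example 2.2, normalized so that (B) holds, let $\rho>g(x^0)-g^*$. Put $\alpha=\max_{\|x\|_2=1}\|\sum_ix_iA_i\|$, and suppose that a solution lies within Euclidean distance $D$ of $x^0$. Then a feasible point of value at most $g^*+\varepsilon$ can be found with*
$$O\big(1+\rho\alpha D\sqrt{\log n}/\varepsilon\big)$$
*evaluations of $h$ and its gradient.*

**Proof.** Take $\tau=\varepsilon/(10\rho)$. By (7), the minimum of $f_\rho(\cdot,\tau)$ over the ball of radius $D$ about $x^0$ is at most $g^*+\varepsilon/2$. By Theorem 4.2, its gradient has Lipschitz constant $\ell=72\rho\alpha^2(\log_2n)/\tau$. For such a convex function, $j$ steps of the accelerated gradient method [19] on the ball leave an error of $O(\ell D^2/j^2)$. Make this error at most $\varepsilon/2$, and return the point $\hat x$ of Theorem 3.8. ∎

This iteration count is the one known from [20]. The difference is that each iteration is now an exact finite computation.

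## 6 Rational Transformations Cannot Be Convex in General

Let $C$ be the Paley conference matrix of order six. It is obtained by bordering the $5\times5$ circulant with first row $(0,1,-1,-1,1)$ by a row and a column of ones, with a zero in the corner. It is symmetric and satisfies $C^2=5I$. Put
$$\mathcal F_6\equiv\{z\in\Re^6:\mathrm{Diag}(z)-C\succeq0\}\subseteq\Re^6_+ .$$
Up to scaling and translation, this is the dual feasible set of a MAXCUT relaxation with weights $\pm1$. An *open polyhedron* is a nonempty set defined by finitely many strict linear inequalities. Open orthants are examples.

**Theorem 6.1** *There is no rational map $\Phi:P\to\mathcal F_6$, with denominators that do not vanish on an open polyhedron $P$ of any dimension, such that for every $b\in\Re^6_{++}$ the function $b^T\Phi$ is convex and has infimum $\min\{b^Tz:z\in\mathcal F_6\}$.*

By Theorem 3.7, the map $\Psi$ on $\Re^6\times\Re_{++}$ has all these properties except rationality.

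The proof passes to a tangent cone isomorphic to the $3\times3$ semidefinite cone. It then uses the fact that any two extreme rays of that cone lie in a common proper face. Fawzi [9] used this fact to exclude second-order cone representations.

Call a function $\psi:P\to\Re$ *admissible* if it is convex and has the following property: for each affine subspace $A$ that meets $P$, the restriction of $\psi$ to $A\cap P$ agrees with a rational function outside a proper algebraic subset of $A$.

**Lemma 6.2** *Let $\psi$ be admissible, and let $A$ be an affine subspace. For fixed vectors $\delta$ and $w$, let $\gamma(a,t)$ be one of $a+\delta/t$, $w+ta$ and $(1-t)a+tw$. Let $U\subseteq A$ be nonempty and relatively open, and suppose that for each $a\in U$ we have $\gamma(a,t)\in P$ for all small $t>0$.*

*Let $\varrho(a,t)$ be $\psi(\gamma(a,t))$ or $(\psi(\gamma(a,t))-\kappa)/t$, where $\kappa$ is a constant. Then, for $a\in U$ outside a proper algebraic subset of $A$, the limit of $\varrho(a,t)$ as $t\downarrow0$ is either always infinite or given by one rational function of $a$.*

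**Proof.** The image of $\gamma$ is Zariski dense in an affine subspace $B$ that meets $P$. On $B\cap P$, the function $\psi$ agrees with a rational function off the zeros of some nonzero polynomial. By density, this polynomial composed with $\gamma$ is not identically zero.

Thus, for $a$ outside a proper algebraic subset and all small $t>0$, the function $\varrho$ agrees with one rational function of $(a,t)$. That function is zero, or it has an expansion $t^k(\varrho_0(a)+O(t))$ with $\varrho_0$ rational and nonzero. The sign of $k$ determines the alternative. ∎

Call a set $T\subseteq\Re^6$ *representable* if $T=\mathrm{cl}(\Phi(P)+\Re^6_+)$ for some open polyhedron $P$ and some $\Phi$ with admissible components. Let $\bar\Phi$ be the componentwise lower semicontinuous hull of $\Phi$, with value $+\infty$ outside the closure $\bar P$. For any fixed $w^\circ\in P$, we have [24, Theorem 7.5]
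$$\bar\Phi(w)=\lim_{t\downarrow0}\Phi((1-t)w+tw^\circ),\qquad w\in\bar P.\tag{15}$$
In particular, $\bar\Phi(w)\in T$ whenever it is finite. Inequalities between vectors are componentwise.

**Lemma 6.3** *Suppose that $T$ is representable and that $\mathbf 1^Tz$ has bounded sublevel sets on $T$. Then there is a representation in which each $z\in T$ satisfies $z\ge\bar\Phi(w)$ for some $w\in\bar P$.*

**Proof.** Choose a representation with $\dim P$ minimal. We claim that the closed convex function $\mathbf 1^T\bar\Phi$ has bounded sublevel sets.

If not, there is a direction $\delta\ne0$ along which it is nonincreasing from every point [24, Section 8]. For $w\in P$, the ray $w+\Re_+\delta$ then lies in $\bar P$, and hence in $P$. On this ray, $\Phi$ stays in a compact subset of $T$. Each component is convex and bounded on the ray, so it is nonincreasing and converges.

The limit $\Phi^\infty(w)=\lim_{t\downarrow0}\Phi(w+\delta/t)$ is defined on $P+\Re\delta$ and takes values in $T$. It is constant along $\delta$ and satisfies $\Phi^\infty\le\Phi$ on $P$. Its components are convex, and they are admissible by Lemma 6.2. Its restriction to the open polyhedron $(P+\Re\delta)\cap\delta^\perp$ of $\delta^\perp$ represents $T$ in a lower dimension. This contradiction proves the claim.

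Given $z\in T$, take $z_j\to z$ with $z_j\ge\Phi(w_j)$. By the claim, the $w_j$ have a cluster point $w$. Lower semicontinuity gives $\bar\Phi(w)\le z$. ∎

**Proof of Theorem 6.1.** Suppose that $\Phi$ exists.

*Step 1: $\mathcal F_6$ is representable.* Letting $b$ tend to the coordinate vectors shows that the components of $\Phi$ are convex, and hence admissible. So $\mathrm{cl}(\Phi(P)+\Re_+^6)$ is a closed convex subset of $\mathcal F_6$.

If it omitted a point $z\in\mathcal F_6$, separation would give $b\ge0$ with $b^Tz<\inf b^T\Phi$. Since $\Phi\ge0$, this inequality would persist for $b+\varepsilon\mathbf 1$ with small $\varepsilon>0$, contrary to the hypothesis. Thus $\mathcal F_6$ is representable. From now on we use the representation supplied by Lemma 6.3.

*Step 2: a copy of the $3\times3$ semidefinite cone is representable.* Let $z^0=\sqrt5\,\mathbf 1\in\mathcal F_6$. The orthogonal projector onto the kernel of $\sqrt5I-C$ is $\frac12(I+C/\sqrt5)=VV^T$, where $V$ is $6\times3$. Denote the rows of $V$ by $\ell_i^T$, and put
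$$\mathcal V(\zeta)=\sum_{i=1}^6\zeta_i\ell_i\ell_i^T,\qquad T=\{\zeta:\mathcal V(\zeta)\succeq0\}.$$
The Gram matrix of the matrices $\ell_i\ell_i^T$ is $(4I+\mathbf 1\mathbf 1^T)/20$. Hence $\mathcal V:\Re^6\to\mathcal S^3$ is an isomorphism. Since $\mathrm{tr}\,\mathcal V(\zeta)=\mathbf 1^T\zeta/2$, the function $\mathbf 1^T\zeta$ is nonnegative on $T$ and has bounded sublevel sets there.

Compression by $V$ shows that $\mathcal F_6-z^0\subseteq T$. Conversely, if $\mathcal V(\zeta)\succ0$, then $z^0+t\zeta\in\mathcal F_6$ for small $t>0$, by a Schur complement. So $T$ is the closed cone generated by $\mathcal F_6-z^0$.

Take $w^0\in\bar P$ with $\bar\Phi(w^0)\le z^0$. The vector $\bar\Phi(w^0)-z^0$ is nonpositive and lies in $T$, so it is zero. The set $P'=\Re_{++}(P-w^0)$ is an open polyhedron. For $a\in P'$, consider the quotients
$$(\Phi(w^0+ta)-z^0)/t .$$
They lie in $T$ and are componentwise nonincreasing as $t\downarrow0$. They therefore remain in a compact set and converge to a limit $\Phi'(a)\in T$.

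The components of $\Phi'$ are convex, and they are admissible by Lemma 6.2. For $w\in P$ and $s>0$ we have $\Phi'(s(w-w^0))\le s(\Phi(w)-z^0)$. It follows that $T=\mathrm{cl}(\Phi'(P')+\Re^6_+)$.

*Step 3: $T$ is not representable.* Let $(P,\Phi)$ now denote a representation of $T$ as in Lemma 6.3. Choose $a_1,a_2,\ldots\in\Re^3$ such that $a_j,a_k,\ell_i$ are linearly independent for all $i$ and all $j\ne k$. This can be done inductively, by avoiding finitely many planes at each step.

Put $\zeta^j=\mathcal V^{-1}(a_ja_j^T)$, and choose $w^j\in\bar P$ with $\bar\Phi(w^j)\le\zeta^j$. The polyhedron $\bar P$ has finitely many faces. So two of these points, say $w^1$ and $w^2$, lie in the relative interior of the same face. Define
$$w(s)=(1-s)w^1+sw^2,\qquad\zeta(s)=(1-s)\zeta^1+s\zeta^2 .$$
Then $w(s)\in\bar P$ for all $s$ in some open interval $J\supset[0,1]$.

For $s\in[0,1]$, convexity gives $y\equiv\zeta(s)-\bar\Phi(w(s))\ge0$. Since $\bar\Phi(w(s))\in T$,
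$$\sum_iy_i\ell_i\ell_i^T\preceq(1-s)a_1a_1^T+s\,a_2a_2^T .$$
Test this inequality on a nonzero vector orthogonal to $a_1$ and $a_2$. That vector is orthogonal to none of the $\ell_i$, so $y=0$. Thus $\bar\Phi(w(s))=\zeta(s)$ on $[0,1]$, and in particular $w^1\ne w^2$.

By (15) and Lemma 6.2, each component of $\bar\Phi(w(s))$ agrees with one rational function at all but finitely many $s\in J$. So $\bar\Phi(w(s))=\zeta(s)$ for some $s>1$, and then $\zeta(s)\in T$. But $(1-s)a_1a_1^T+s\,a_2a_2^T$ is indefinite for $s>1$. This is a contradiction. ∎

## 7 Final Remarks

The construction extends to hyperbolic programming. Let $Q$ be a polynomial of degree $n$ as in Gårding's theorem, with $Q(e)=1$. Define $h_Q(x,\tau)$ by running the recursion on $p(t)=Q(x+te)$, using (12). By the Helton–Vinnikov theorem [14, 16], for any $x$ and $x'$ there are $A,B\in\mathcal S^n$ with
$$Q(\alpha x+\beta x'+te)=\det(\alpha A+\beta B+tI).$$
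Hence $h_Q(\alpha x+\beta x',\tau)=h(\alpha A+\beta B,\tau)$. It follows that $h_Q$ is convex and satisfies (7) and Theorem 4.2, with the roots of $t\mapsto Q(x-te)$ in place of the eigenvalues.

Setting $\tau=0$ in Theorem 3.8 gives an exact, finite, unconstrained convex formulation in the original $N$ variables. The additional variable is needed only for smoothness, since a function between $\nu$ and a multiple of $\nu$ cannot be differentiable at a singular positive semidefinite matrix.

All our operation counts refer to exact arithmetic. Characteristic polynomial coefficients and the Lanczos process are sensitive to rounding, and we make no claim about numerical stability or practical running times. Two questions remain open: whether a function like $h$ can be evaluated at the cost of a bounded number of sparse Cholesky factorizations, and whether a finite convex transformation for Example 2.1 can also be bijective.
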